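# Implicit Bias of Large Initialization under Warmup in Linear Diagonal Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A large initialization is the standard route to the kernel regime, but at a positive step size it has to be combined with a warmup. We ask what full-batch gradient descent learns in a diagonal linear network when the final step size is fixed and the initialization scale tends to infinity. For non-centered data it returns to the rich regime, *however small the step size is*. The limit is the interpolator of least weighted $\ell_1$ norm, with weights that depend on neither the step size nor the labels. They are the slacks of a semidefinite program, which for positively correlated features is a maximum-margin problem. For $N=d^{c}$ non-centered Gaussian samples, the limit recovers a sparse teacher exactly up to a sharp sparsity threshold, $c/(2-c)$ times that of basis pursuit. If the model has an intercept, a polynomially large initialization suffices.

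## 1. Introduction

When many predictors fit the training set, the optimizer decides which one is learned. In diagonal linear networks, the best understood influence on this decision is the initialization scale $\alpha$. Gradient flow finds the minimum $\ell_1$ norm interpolator as $\alpha\to0$ and the minimum $\ell_2$ norm interpolator as $\alpha\to\infty$ (Woodworth et al., 2020). The second limit is an instance of lazy training (Chizat et al., 2019), and it cannot exploit sparsity.

Nacson et al. (2022) showed that a large step size can undo a large initialization when the data is not centered. Stable minima then have a bounded weighted $\ell_1$ norm, and at the largest convergent step size this bound implies generalization. To reach such step sizes from large initializations, their experiments use a warmup, which does not enter their analysis. At small step sizes they observe kernel behavior once $\alpha$ is large.

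However, no step size stays small as $\alpha$ grows. The initial curvature has order $\alpha^2$, so every fixed $\eta>0$ eventually calls for a warmup. This raises our question: **what does gradient descent (GD) learn when $\eta$ is fixed and $\alpha\to\infty$?** One might expect the warmup to shrink all weights to size $\eta^{-1/2}$, leaving a kernel machine when $\eta$ is small.

We show that the warmup instead shrinks each coordinate by a different power of $\alpha$. A few coordinates stay large and the others become arbitrarily small, so an enormous initialization turns into a vanishing one. For a fixed small step size, GD therefore leaves the kernel regime again as $\alpha$ grows, and the limits $\eta\to0$ and $\alpha\to\infty$ do not commute. Stability does not explain this, because at a small step size the minimum $\ell_2$ norm interpolator is stable too.

After defining the warmups (Section 2) and recalling the known regimes (Section 3), we compute these powers and identify the limiting predictor (Section 4). For an explicit increasing warmup, the result needs no assumption on the trajectory. We then find the sharp threshold for exact sparse recovery (Section 5). Finally, with an intercept the weights become $(\hat{\mathbb E}x_j)^2-1$, so the stability measure of Nacson et al., shifted by one, is the exact implicit bias (Section 6).

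## 2. Preliminaries: Setup and Warmup

**Notations.** Powers of vectors are taken entrywise, $\|\cdot\|$ is the Euclidean or operator norm, and $\hat{\mathbb E}$ is the empirical mean. We write $\|\beta\|_\omega=\sum_j\omega_j|\beta_j|$, and $\operatorname{dist}_1$ for the $\ell_1$ distance.

The rows of $A\in\mathbb R^{N\times d}$ and the entries of $y\ne0$ are the $N$ inputs and labels, divided by $\sqrt N$. The columns $a_1,\dots,a_d$ of $A$ are the *features*. We assume that they are nonzero and that $A$ has rank $N$, and we set $R=\max_j\|a_j\|$. The model and the loss are
$$\theta=(u_+,u_-),\qquad \beta=u_+^2-u_-^2,\qquad r=A\beta-y,\qquad \mathcal L(\theta)=\tfrac12\|r\|^2 .$$
Let $w=\theta^2$, indexed by $i=\pm j$, and let $\hat A$ have columns $\hat a_{\pm j}=\pm a_j$. GD with step sizes $\eta_t$ reads
$$\theta_{t+1,i}=\theta_{t,i}\,(1-\hat a_i^\top\xi_t),\qquad \xi_t=2\eta_tr_t. \tag{1}$$
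A *solution* is a point with $r=0$. The *sharpness* is
$$\lambda(w)=4\|K(w)\|,\qquad K(w)=\sum_iw_i\hat a_i\hat a_i^\top .$$
It is the top eigenvalue of the Gauss–Newton matrix, which equals the Hessian at solutions. The least sharpness among the parameterizations of $\beta$ is $\lambda[\beta]=4\|\sum_j|\beta_j|a_ja_j^\top\|$. It is attained by the *minimal parameterization* $w_{\pm j}=\max(\pm\beta_j,0)$.

An initialization has *scale $\alpha$* if $\alpha\le|\theta_{0,i}|\le2\alpha$ for all $i$.

Warmup is used to keep training near or below the edge of stability and to avoid large relative updates (Gilmer et al., 2022; Kosson et al., 2024). Our first results hold for any schedule that achieves these two goals.

**Definition 2.1.** A run of GD is *$(\epsilon,\eta)$-gentle* up to time $T$ if, for all $t\le T$,
$$0<\eta_t\le\eta,\qquad \eta_t\lambda(w_t)\le2+\epsilon,\qquad R\|\xi_t\|\le\epsilon .$$

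We also study a concrete schedule, which raises the step size slightly whenever training has settled.

**Definition 2.2.** The *staircase warmup* with target $\eta$, initial step size $\eta_0<\eta$ and rate $\rho$ sets
$$\eta_t=\begin{cases}\min\{\eta,(1+\rho)\eta_{t-1}\}&\text{if }\|r_t\|\le\rho\text{ and }\eta_{t-1}\lambda(w_t)\le2+\rho,\\ \eta_{t-1}&\text{otherwise.}\end{cases}$$
It is *slow enough* if $\eta_0$ is small enough and then $\rho$ is small enough. These thresholds may depend on $\alpha$, but not on the particular initialization of scale $\alpha$.

## 3. Background: Kernel and Rich Regimes at a Finite Step Size

The kernel regime survives discretization while the initialization is too small to need a warmup. We record this standard fact for comparison (Appendix A.5).

**Proposition 3.1.** *There is $C=C(A,y)$ with the following property. Suppose that $C\le\alpha\le(C\eta)^{-1/2}$, that $\|w_0-\alpha^2\mathbf 1\|\le\alpha^{-2}$, and that the step sizes are nondecreasing and at most $\eta$. Then $\limsup_t\|\beta_t-A^+y\|\le C\alpha^{-2}$.*

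The closest work beyond this range is that of Even et al. (2023). They show that if GD converges to a solution, its limit minimizes a hyperbolic entropy whose *effective initialization* is the final value of $|u_{+j}u_{-j}|$. They also observe that uneven decay of these products produces a weighted $\ell_1$ bias. Sanyal et al. (2026) analyze the accompanying linear term and bound the recovery error. In both works the relevant quantities are sums over the trajectory, and are not determined in advance. We compute them from the data, to leading order as $\alpha\to\infty$.

Other known routes to sparsity use gradient noise (Pesme et al., 2021), weight decay (Lyu et al., 2024), or a step size that destabilizes the dense interpolators (Nacson et al., 2022). Our results need none of these.

## 4. Large Initializations Lead to Predictors with a Minimal Weighted $\ell_1$ Norm

Consider the semidefinite program
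$$v=\min\{\operatorname{tr}P:\ P\succeq0,\ a_j^\top Pa_j\ge1\text{ for all }j\}. \tag{2}$$
Its dual maximizes $\sum_js_j$ over $s\ge0$ with $\sum_js_ja_ja_j^\top\preceq I$. In other words, the dual asks for the *largest* parameter norm at a given sharpness. We assume that (2) has a unique minimizer $P^\star$, which is true for almost every $A$ (Appendix A.4). Define
$$\omega_j=a_j^\top P^\star a_j-1\ge0,\qquad \mathcal B=\arg\min\{\|\beta\|_\omega:A\beta=y\}. \tag{3}$$
This is a linear program. By Hoffman's (1952) error bound, there is $\Gamma\in(0,1]$ such that
$$\|\beta\|_\omega-\min_{A\beta'=y}\|\beta'\|_\omega\ \ge\ \Gamma\operatorname{dist}_1(\beta,\mathcal B)\qquad\text{whenever }A\beta=y. \tag{4}$$
Let $b$ be the least $\ell_1$ norm of an interpolator. For $\eta\alpha^2>v$, put
$$\Lambda=\log\frac{\eta\alpha^2}{v},\qquad \delta=\epsilon+\eta bR^2+\frac{\log 2d}{\Lambda}.$$
Thus $\delta$ is small when the warmup is gentle, the step size is small and the initialization is large. The key lemma says that the oscillations of GD solve (2).

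**Lemma 4.1.** *There are absolute constants $c,C$ with the following property. Let a run from an initialization of scale $\alpha$ be $(\epsilon,\eta)$-gentle up to a time $T$ with $\eta_T\ge\eta/2$, and let $\delta\le c$. Then $P=\Lambda^{-1}\sum_{t<T}\xi_t\xi_t^\top$ satisfies*
$$\operatorname{tr}P\le(1+C\delta)v,\qquad a_j^\top Pa_j\ge1-C\delta vR^2\quad\text{for all }j .$$

As a consequence, when $\delta\to0$ the effective initialization is
$$|u_{+j}u_{-j}|=\frac v\eta\Big(\frac{\eta\alpha^2}{v}\Big)^{-\omega_j+o(1)}. \tag{5}$$
It tends to zero as $\alpha$ grows at every coordinate with $\omega_j>0$. This determines the predictor.

**Theorem 4.2.** *There are $\delta_0>0$ and $C'$, depending only on $(A,y)$, such that in the setting of Lemma 4.1 with $\delta\le\delta_0$,*
$$\operatorname{dist}_1(\beta_T,\mathcal B)\le\frac{4\|\omega\|_1}{\Gamma}\,\frac v\eta\Big(\frac{\eta\alpha^2}{v}\Big)^{-\Gamma/4}+C'\|r_T\|. \tag{6}$$
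*If the run is gentle at all times and $\eta_t=\eta$ eventually, then $r_T\to0$.*

Neither $\epsilon$ nor $\eta$ has to vanish here. Once they are below fixed thresholds, the limit $\alpha\to\infty$ is exact.

The theorem is informative when few weights are zero. For normalized and whitened features ($\|a_j\|=1$ and $AA^\top\propto I$), every minimizer of (2) has all slacks equal to zero. Non-centered data lies at the other extreme. Call the features *positively correlated* if $a_i^\top a_j>0$ for all $i,j$, as happens when all inputs are positive.

**Lemma 4.3.** *For positively correlated features, $P^\star=pp^\top$ is the unique minimizer of (2), where*
$$p=\arg\min\{\|p\|^2:\ a_j^\top p\ge1\text{ for all }j\}. \tag{7}$$
*Hence $\omega_j=(a_j^\top p)^2-1$. For almost every such $A$ and every $y$, the set $\mathcal B$ is a single point with at most $N$ nonzero coordinates.*

Problem (7) is a maximum-margin problem in which the features play the role of examples. Its support vectors are unpenalized, and the penalty on any other feature grows with its distance beyond the margin.

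Our main theorem assumes nothing about the trajectory, and it also covers large step sizes.

**Theorem 4.4.** *Let the features be positively correlated, let $\mathcal B=\{\beta^\omega\}$, and fix any $0<\eta<2/\lambda[\beta^\omega]$. There are $\alpha_0$ and $C$, depending on $(A,y,\eta)$, such that the following holds for every $\alpha\ge\alpha_0$ and every slow enough staircase warmup. From almost every initialization of scale $\alpha$, the step size reaches $\eta$, GD converges to a solution, and*
$$\|\beta_\infty-\beta^\omega\|_1\le C\alpha^{-\Gamma/2}.$$

The limit is the same for all these step sizes. For $\eta>2/\lambda[\beta^\omega]$, no parameterization of $\beta^\omega$ is linearly stable.

## 5. When Does a Large Initialization Recover a Sparse Predictor?

We now take the sparse regression model of Nacson et al. (2022). The input coordinates are independent $\mathcal N(\mu,\sigma^2)$, with $\mu\neq0$ and $\sigma>0$ fixed. The labels are $y=A\beta^\star$, for a deterministic $\beta^\star$ with $k$ nonzero entries. All features have the same distribution, so the weights $\omega_j$ come entirely from sampling fluctuations. They are nevertheless even enough for exact recovery.

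**Theorem 5.1.** *Fix $c,\gamma\in(0,1)$. Let $d\to\infty$ with $N\le d^{1-c}$ and $\log N/\log\log d\to\infty$, and define*
$$k^\star=\frac{N}{2\log(d/N)}\cdot\frac{\log N}{\log(d^2/N)} .$$
*With probability tending to one, the features are positively correlated, $\mathcal B$ is a single point $\beta^\omega$, and:*

1. *$\beta^\omega=\beta^\star$ if $k\le(1-\gamma)k^\star$;*
2. *$\beta^\omega\ne\beta^\star$ if $k\ge(1+\gamma)k^\star$.*

*Recovery also holds with probability tending to one whenever $\log^{10}d\le N\le d^{1-c}$ and $k\le N/\log^2d$.*

The first factor of $k^\star$ is the threshold of basis pursuit (Donoho & Tanner, 2009). The second is the cost of the random weights. For example, it equals $1/3$ when $N=\sqrt d$. Combining this with Theorem 4.4 gives a statement about GD.

**Corollary 5.2.** *In the recovery cases of Theorem 5.1, the following holds with probability tending to one over the data. For every $0<\eta<2/\lambda[\beta^\star]$, GD with a slow enough staircase warmup converges from almost every initialization of large scale $\alpha$, and its test loss tends to zero polynomially in $\alpha$.*

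**Connection to the stability bound.** Corollary 5.5 of Nacson et al. (2022) bounds the relative test loss by $\tilde O(k/N)$. It applies at the largest convergent step size, under two assumptions on the convergence of GD. Corollary 5.2 gives exact recovery in the limit, at every step size at which $\beta^\star$ is strictly stable, without those assumptions. In exchange, it needs a very large $\alpha$. Here a typical $\omega_j$ has order $\sqrt{\log d/N}$, so the decay in (5) is slow. The next section removes this drawback.

## 6. The Effect of an Intercept on Implicit Bias

Suppose that the inputs contain the constant coordinate $1$, parameterized like the others. Its feature is the unit vector $e=\mathbf 1/\sqrt N$, and $a_j^\top e=\hat{\mathbb E}x_j$.

**Theorem 6.1.** *If the model has an intercept and $|\hat{\mathbb E}x_j|\ge1$ for all $j$, then $v=1$, $P^\star=ee^\top$, and*
$$\|\beta\|_\omega=\sum_j\big((\hat{\mathbb E}x_j)^2-1\big)|\beta_j| .$$
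*Theorem 4.2 holds with $\delta_0=c\,\Gamma^2/R^6$ for an absolute constant $c$.*

**Corollary 6.2.** *Add an intercept to the model of Section 5, and let $\mu>1$. There are $c,C>0$, depending only on $(\mu,\sigma)$, such that for $Ck\log d\le N\le d$ the following holds with probability tending to one as $d\to\infty$. If*
$$\epsilon\le c,\qquad \eta\le c/\|\beta^\star\|_1,\qquad \eta\alpha^2\ge d^{\,C},$$
*then every $(\epsilon,\eta)$-gentle run of scale $\alpha$ whose step size eventually equals $\eta$ satisfies*
$$\limsup_{t\to\infty}\|\beta_t-\beta^\star\|_1\le\eta^{-1}(\eta\alpha^2)^{-c}.$$
*A slow enough staircase warmup produces such a run from almost every initialization of scale $\alpha$.*

**Connection to previous results.** Nacson et al. (2022) use $\sum_j(\hat{\mathbb E}x_j)^2|\beta_j|$ as a lower bound on the sharpness, so it constrains the predictor less and less as $\eta\to0$. By Theorem 6.1, GD from a large initialization minimizes a shifted version of this quantity at arbitrarily small step sizes. A weighted $\ell_1$ bias with unpenalized directions also appears in fine-tuning (Declèves et al., 2026). There a pretrained predictor supplies those directions, whereas here the dynamics selects them.

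## 7. Warmup Results Proof Outline

Taking logarithms in (1), as Even et al. (2023) do, gives
$$\log w_{T,\pm j}\approx\log\alpha^2\mp2a_j^\top\sum_{t<T}\xi_t-a_j^\top Q\,a_j,\qquad Q=\sum_{t<T}\xi_t\xi_t^\top .$$
At the end of the warmup, every entry of $w$ is $O(1/\eta)$. Averaging over the two signs shows that $Q/\Lambda$ is nearly feasible for (2).

The main step is to show that it is nearly optimal. Up to lower-order terms, a gentle step reduces $\|\theta\|^2$ by at least $\|\xi_t\|^2/(2\eta_t)$. Weak duality for (2) gives $1/(2\eta_t)\gtrsim\|\theta\|^2/v$, with constant close to one. Each step therefore multiplies $\|\theta\|^2$ by at most about $1-\|\xi_t\|^2/v$. Since $\|\theta\|^2$ only has to fall by a factor $e^\Lambda$, we get $\operatorname{tr}Q\le(1+o(1))v\Lambda$. This is the potential argument of the multiplicative weights method (Arora et al., 2012), with the edge of stability acting as the oracle.

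Substituting $Q\approx\Lambda P^\star$ gives $\Lambda^{-1}\log(\eta w_{T,\pm j}/v)\approx\pm a_j^\top z-\omega_j$ for some vector $z$. The left side is at most about zero, and it is close to zero on the coordinates that survive. These are dual feasibility and complementary slackness for (3). The error bound (4) absorbs the approximation errors.

## 8. Conclusion

For non-centered data and a fixed small step size, the kernel regime occupies only an intermediate range of initialization scales. Far beyond that range, the warmup selects an explicit sparse predictor, and the final step size no longer affects the limit.

Our results concern depth two. We do not bound the duration of the staircase warmup. A linear warmup is covered whenever it is gentle, but we have not determined when that happens. We also leave open which point of $\mathcal B$ is selected when $\mathcal B$ is large, as it is for whitened data.

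## References

Ahn, K., Zhang, J., and Sra, S. Understanding the unstable convergence of gradient descent. *ICML*, 2022.

Arora, S., Hazan, E., and Kale, S. The multiplicative weights update method: a meta-algorithm and applications. *Theory of Computing*, 2012.

Chandrasekaran, V., Recht, B., Parrilo, P., and Willsky, A. The convex geometry of linear inverse problems. *Found. Comput. Math.*, 2012.

Chizat, L., Oyallon, E., and Bach, F. On lazy training in differentiable programming. *NeurIPS*, 2019.

Crăciun, A. and Ghoshdastidar, D. On the convergence of gradient descent for large learning rates. arXiv:2402.13108, 2024.

Damian, A., Nichani, E., and Lee, J. D. Self-stabilization: the implicit bias of gradient descent at the edge of stability. *ICLR*, 2023.

Declèves, A., Boursier, E., and Flammarion, N. Statistical benefits of fine-tuning from pretrained initialization in diagonal linear networks. arXiv:2609.34756, 2026.

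Donoho, D. and Tanner, J. Counting faces of randomly projected polytopes when the projection radically lowers dimension. *J. Amer. Math. Soc.*, 2009.

Even, M., Pesme, S., Gunasekar, S., and Flammarion, N. (S)GD over diagonal linear networks: implicit regularisation, large stepsizes and edge of stability. arXiv:2302.08982, 2023.

Fang, Y., Calhoun, V. D., and Bi, Y. Minimal sharpness of linear networks. arXiv:2612.07630, 2026.

Foucart, S. and Rauhut, H. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

Gilmer, J. et al. A loss curvature perspective on training instabilities of deep learning models. *ICLR*, 2022.

Hoffman, A. J. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 1952.

Kosson, A., Messmer, B., and Jaggi, M. Analyzing & reducing the need for learning rate warmup in GPT training. arXiv:2410.23922, 2024.

Liang, S. and Montúfar, G. Gradient descent with large step sizes: chaos and fractal convergence region. arXiv:2509.25351, 2025.

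Lyu, K., Jin, J., Li, Z., Du, S. S., Lee, J. D., and Hu, W. Dichotomy of early and late phase implicit biases can provably induce grokking. *ICLR*, 2024.

MacDonald, L. E. and Vidal, R. Dynamics of gradient descent with large step size near a manifold of flat minima. arXiv:2607.08380, 2026.

Nacson, M. S., Ravichandran, K., Srebro, N., and Soudry, D. Implicit bias of the step size in linear diagonal neural networks. *ICML*, 2022.

Pesme, S., Pillaud-Vivien, L., and Flammarion, N. Implicit bias of SGD for diagonal linear networks: a provable benefit of stochasticity. *NeurIPS*, 2021.

Sanyal, A., Jacobs, T., and Burkholz, R. Mind the drift: diagonal linear networks under large learning rates. arXiv:2610.06120, 2026.

Wendel, J. G. A problem in geometric probability. *Math. Scand.*, 1962.

Woodworth, B. et al. Kernel and rich regimes in overparametrized models. *COLT*, 2020.

## A. Proof of Theorem 4.2 and Lemmas 4.1 and 4.3

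### A.1. Basic estimates

Write
$$M_t=\sum_iw_{t,i},\qquad \zeta_T=\sum_{t<T}\xi_t,\qquad Q_T=\sum_{t<T}\xi_t\xi_t^\top,\qquad q_T=\operatorname{tr}Q_T .$$
Let $\phi(h)=-2\log(1-h)-2h=h^2+\frac23h^3+O(h^4)$. For $|h|\le\epsilon\le1/4$ we have $|\phi(h)-h^2|\le\epsilon h^2$. So if $R\|\xi_t\|\le\epsilon$ for $t<T$, then (1) gives
$$\big|\log w_{T,i}-\log w_{0,i}+2\hat a_i^\top\zeta_T+\hat a_i^\top Q_T\hat a_i\big|\le\epsilon R^2q_T. \tag{8}$$
Adding the cases $i=\pm j$ yields $w_{T,+j}w_{T,-j}\ge\alpha^4e^{-3R^2q_T}$, and hence
$$w_{T,i}\ge\alpha^4e^{-3R^2q_T}/M_T. \tag{9}$$

For a solution $w^\circ\ge0$, let $D(w^\circ\|w)=\sum_i\big(w_i^\circ\log(w_i^\circ/w_i)-w_i^\circ+w_i\big)\ge0$. Consider one step $w\to w'$, with $h_i=\hat a_i^\top\xi_t$. Since $\sum_i(w_i-w_i^\circ)h_i=r_t^\top\xi_t=\|\xi_t\|^2/(2\eta_t)$,
$$D(w^\circ\|w')-D(w^\circ\|w)=-\frac{\|\xi_t\|^2}{\eta_t}+\sum_iw_ih_i^2+\sum_iw_i^\circ\phi(h_i). \tag{10}$$
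If $R\|\xi_t\|\le\epsilon\le1/4$, this implies
$$D(w^\circ\|w')-D(w^\circ\|w)\le-\frac{\|\xi_t\|^2}{4\eta_t}\Big(4-\eta_t\lambda(w)-(1+\epsilon)\eta_t\lambda(w^\circ)\Big). \tag{11}$$
Finally, feasibility of $P^\star$ gives $vR^2\ge1$ and, at any gentle step,
$$M_t\le\langle K(w_t),P^\star\rangle\le\frac{v\lambda(w_t)}4\le\frac{(1+\epsilon)v}{2\eta_t}. \tag{12}$$

### A.2. Proof of Lemma 4.1

Assume $\delta\le1/6$, and note that $1/\Lambda\le2\delta$.

**Trace bound.** Let $w^\circ$ be the minimal parameterization of an interpolator of $\ell_1$ norm $b$, and let $D_t=D(w^\circ\|w_t)$. Then $\eta\lambda(w^\circ)\le4\eta bR^2\le4\delta$. By (11) and (12),
$$D_{t+1}-D_t\le-(1-3\delta)\frac{\|\xi_t\|^2}{2\eta_t}\le-\frac{1-3\delta}{(1+\delta)v}\,M_t\|\xi_t\|^2. \tag{13}$$
By (9) and $\log x\le x$,
$$D_t\le M_t+b\log(bM_t/\alpha^4)+3bR^2q_t\le(1+b^2/\alpha^4)M_t+3bR^2q_t .$$
Moreover $b/\alpha^2\le\eta b/v\le\eta bR^2\le\delta$. Hence $\Psi_t=D_t-3bR^2q_t$ satisfies $\Psi_t\le(1+\delta)M_t$.

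Put $\nu=(1-3\delta)/((1+\delta)^2v)$. Then (13) gives $\Psi_{t+1}\le(1-\nu\|\xi_t\|^2)\Psi_t$. Since $\nu\|\xi_t\|^2\le1$ and $M_0\le8d\alpha^2$,
$$D_t\le16d\alpha^2e^{-\nu q_t}+3bR^2q_t .$$
Let $t_*\le T$ be the first time at which $\nu q_t\ge\Lambda+\log2d$. If there is no such time, the trace bound already holds. Otherwise,
$$\nu q_{t_*}\le\Lambda+\log2d+1\le(1+3\delta)\Lambda,\qquad D_{t_*}\le8v/\eta+3bR^2q_{t_*}.$$
Summing the first inequality of (13) from $t_*$ onward gives $q_T-q_{t_*}\le4\eta D_{t_*}\le32v+12\delta q_{t_*}$. Therefore
$$q_T\le(1+C\delta)v\Lambda. \tag{14}$$

**Feasibility.** By (12), $M_T\le2v/\eta$. Set $\ell_i=\Lambda^{-1}\log(\eta w_{T,i}/v)$ and $z=-2\zeta_T/\Lambda$. We have $\log(\eta w_{0,i}/v)\in[\Lambda,\Lambda+\log4]$, so (8) and (14) give
$$\ell_{\pm j}\le\delta,\qquad\big|\ell_{\pm j}-(\pm a_j^\top z+1-a_j^\top Pa_j)\big|\le C\delta vR^2, \tag{15}$$
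with a larger absolute constant. Averaging over the two signs proves the second claim. ∎

### A.3. Proof of Theorem 4.2

By Lemma 4.1, compactness and the uniqueness of $P^\star$, we have $P\to P^\star$ uniformly as $\delta\to0$. Averaging (15) over the two signs then gives (5). Let $\gamma=\Gamma/4$, and choose $\delta_0$ so small that (15) implies
$$\ell_{\pm j}\le\gamma,\qquad|\ell_{\pm j}-(\pm a_j^\top z-\omega_j)|\le\gamma. \tag{16}$$
In particular, $|a_j^\top z|\le\omega_j+2\gamma$.

Write $\beta=\beta_T$ and $\tau=(v/\eta)e^{-\gamma\Lambda}$. If $|\beta_j|>\tau$ and $s=\operatorname{sign}\beta_j$, then $w_{T,sj}>\tau$. Hence $\ell_{sj}>-\gamma$ and $s\,a_j^\top z\ge\omega_j-2\gamma$. For these $j$, put $g_j=s\omega_j$. For the others, let $g_j$ be the point of $[-\omega_j,\omega_j]$ nearest to $a_j^\top z$. Then
$$|g_j|\le\omega_j,\qquad\|g-A^\top z\|_\infty\le2\gamma,\qquad g^\top\beta\ge\|\beta\|_\omega-2\tau\|\omega\|_1 .$$
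The vector $\beta'=\beta-A^+r_T$ interpolates. Let $\beta''\in\mathcal B$ be nearest to it in $\ell_1$. By (4),
$$\Gamma\|\beta'-\beta''\|_1\le\|\beta'\|_\omega-\|\beta''\|_\omega\le g^\top(\beta'-\beta'')+2\tau\|\omega\|_1+2\|A^+r_T\|_\omega .$$
Since $A(\beta'-\beta'')=0$, the first term on the right is at most $2\gamma\|\beta'-\beta''\|_1=\frac\Gamma2\|\beta'-\beta''\|_1$. Rearranging proves (6). The last claim follows because $\sum_t\|\xi_t\|^2<\infty$ by (14). ∎

**Remark A.1.** The derivation of (15) and (6) uses only three properties of the run: $R\|\xi_t\|\le\epsilon$, $M_T\le2v/\eta$, and (14). We fix $\delta_0$ so that it remains valid when $C$ is replaced by $C+1$ in (14).

### A.4. Proof of Lemma 4.3

Problem (7) is feasible, since a large multiple of $a_1$ satisfies its constraints. Let $J=\{j:a_j^\top p=1\}$. The optimality conditions give $p=\sum_{j\in J}s_ja_j$ with $s\ge0$. Hence $\sum_js_j=\|p\|^2$, and $K^\star=\sum_js_ja_ja_j^\top$ satisfies $K^\star p=p$.

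The nonzero eigenvalues of $K^\star$ are those of the matrix $(\sqrt{s_is_j}\,a_i^\top a_j)$, indexed by the support of $s$. This matrix has positive entries, and $\sqrt s$ is a positive eigenvector with eigenvalue $1$. By Perron's theorem, $1$ is its largest eigenvalue and is simple. Every feasible $P$ therefore satisfies
$$\operatorname{tr}P\ge\langle K^\star,P\rangle\ge\sum_js_j=\|p\|^2,$$
with equality throughout only for $P=pp^\top$, which is feasible.

By linear programming duality, there is $z$ with $|a_j^\top z|\le\omega_j$ such that every point of $\mathcal B$ is supported on $E=\{j:|a_j^\top z|=\omega_j\}$. Note that $E\supseteq J$. For almost every $A$, any $N$ features are linearly independent and no $N+1$ lie on an affine hyperplane, so $|J|\le N$.

Suppose that $|E|>N$. Choose $J\subseteq I\subset E$ with $|I|=N$, and choose $j\in E\setminus I$. Given $J$, $I$ and the signs of $a_i^\top z$ for $i\in I$, both $p$ and $z$ are functions of $A_I$. The feature $a_j$ then lies on one of the two quadrics $\pm a^\top z=(a^\top p)^2-1$. By Fubini's theorem, this confines $A$ to a finite union of null sets, which does not depend on $y$. Outside that union $|E|\le N$, so $A_E$ is injective and the claim follows. ∎

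**Uniqueness of $P^\star$ in general.** Replacing $A$ by $GA$, with $G$ invertible, turns (2) into the minimization of $\langle(G^\top G)^{-1},P\rangle$ over the feasible set of $A$. The optimal value is a concave function of the cost matrix. It is therefore differentiable almost everywhere, and at such points the minimizer is unique. Fubini's theorem gives uniqueness for almost every $A$.

### A.5. Proof of Proposition 3.1

Take $w^\circ=\alpha^2\mathbf 1+\frac12(A^+y,-A^+y)$, so that $D(w^\circ\|w_0)=O(\alpha^{-2})$. While $D(w^\circ\|w_t)\le D(w^\circ\|w_0)$, we have $\|w_t-\alpha^2\mathbf 1\|=O(1)$, $\|\xi_t\|=O(\eta)$ and $\eta\lambda(w_t)=O(\eta\alpha^2)$. By (11) and induction, this holds for all $t$, and $q_\infty=O(\eta\alpha^{-2})$. In particular $r_t\to0$. Subtracting the cases $i=\pm j$ of (8) gives $\beta_t/\alpha^2=-4A^\top\zeta_t+O(\alpha^{-4})$. So $\beta_t$ stays within $O(\alpha^{-2})$ of the row space of $A$, which proves the claim. ∎

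## B. Proof of Theorem 4.4

### B.1. The staircase warmup is gentle

The next proposition verifies the hypotheses of Theorem 4.2. Its second step is a form of self-stabilization (Damian et al., 2023). Related convergence results appear in Liang & Montúfar (2025) and MacDonald & Vidal (2026). Its last step follows Ahn et al. (2022), Crăciun & Ghoshdastidar (2024) and Fang et al. (2026).

**Proposition B.1.** *Let the features be positively correlated, and let $w^\circ$ be a solution with $\eta\lambda(w^\circ)<2$. Fix $\alpha,\epsilon>0$. From every initialization of scale $\alpha$, a slow enough staircase warmup is $(\epsilon,\eta)$-gentle and converges to a solution. From almost every one, its step size reaches $\eta$.*

*Proof.* Decrease $\epsilon$ so that $\epsilon\le1/4$ and $m=2-\epsilon-(1+\epsilon)\eta\lambda(w^\circ)>0$.

**Step 1: compactness.** Suppose that all steps before time $T$ are gentle. By (11), $D(w^\circ\|w_t)$ is nonincreasing up to time $T$, and
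$$q_T-q_t\le\frac{4\eta}mD(w^\circ\|w_t)\qquad(t\le T). \tag{17}$$
Hence $M_T$ and $q_T$ are bounded. By (9), $w_T$ lies in a compact subset $\mathcal K$ of the open positive orthant. This set does not depend on $T$, $\eta_0$, $\rho$, or the initialization of scale $\alpha$.

Fix $\eta_0$ so small that any step of size $\eta_0$ from $\mathcal K$ is gentle. The constants below may depend on $\mathcal K$ and $\eta_0$, but not on $\rho$.

**Step 2: one stair.** Suppose that the run is gentle before a time $t_0$ at which the step size rises to $\bar\eta$. For small $\rho$, the point $\tilde w=w_{t_0}-\hat A^+r_{t_0}$ is a positive solution with $\bar\eta\lambda(\tilde w)\le2+C\rho$. Put $s=\sqrt\rho$ and $w^*=(1-s)\tilde w+sw^\circ$. This solution is bounded away from the boundary of the orthant. Since $\lambda$ is convex,
$$\bar\eta\lambda(w^*)\le2-ms/2,\qquad\|w_{t_0}-w^*\|\le Cs .$$

Let $V(w)=D(w^*\|w)-\frac{\bar\eta}2\|r\|^2$. For one step $w\to w'$ of size $\bar\eta$, we have
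$$\|r'\|^2-\|r\|^2=\|r+r'\|^2-4\|r\|^2-2r^\top(r'-r),\qquad2\bar\eta\,r^\top(r'-r)=\sum_iw_i(h_i^3-2h_i^2).$$
When these are combined with (10), the terms $\sum_iw_ih_i^2$ cancel:
$$V(w')-V(w)=-2\bar\eta\|r\|^2-\frac{\bar\eta}2\|r+r'\|^2+\sum_iw_i^*\phi(h_i)+\frac12\sum_iw_ih_i^3 .$$
Assume that $x=\|w-w^*\|$ is below a small constant. Then $\|r\|\le Cx$ and $\|r'\|\le C\|r\|$. Define the cubic form $F(r)=\frac76\sum_iw_i^*(2\bar\eta\,\hat a_i^\top r)^3$. Using $\sum_iw_i^*h_i^2\le\bar\eta^2\lambda(w^*)\|r\|^2$, we obtain
$$V(w')-V(w)\le-(cs-Cx^2)\|r\|^2-\frac{\bar\eta}2\|r+r'\|^2+F(r).$$
Because $F$ is odd,
$$|F(r)+F(r')|\le C\|r\|^2\|r+r'\|\le\bar\eta\|r+r'\|^2+C\|r\|^4 .$$
So $W=V+\frac12F(r)$ satisfies
$$W(w')-W(w)\le-(cs-Cx^2)\|r\|^2. \tag{18}$$

Next let $E=\sum_i(w_i-w_i^*)^2/w_i^*$. We have $D(w^*\|w)=E/2+O(x^3)$ and $\frac{\bar\eta}2\|r\|^2\le\frac{\bar\eta}2\|K(w^*)\|E\le E/4$. Thus $cx^2\le W\le Cx^2$.

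One step multiplies $x$ by at most a constant. For small $s$, (18) and induction therefore give $W\le W(w_{t_0})$ and $x\le Cs$ for as long as the step size is $\bar\eta$. During that time $\|r\|\le Cs$ and $\bar\eta\lambda(w)\le2+Cs$. These steps are gentle when $\rho$ is small. By induction over the stairs, the whole run is gentle.

**Step 3: convergence.** By (17), $\sum_t\|\xi_t\|^2<\infty$, so $r_t\to0$. Any limit point $w^\infty\in\mathcal K$ is then a solution. By (11),
$$D(w^\infty\|w_{t+1})\le D(w^\infty\|w_t)+C\|\xi_t\|^2 .$$
The error terms are summable and $D(w^\infty\|w_t)$ vanishes along a subsequence, so $w_t\to w^\infty$. The signs of $\theta_t$ never change, so $\theta_t$ converges too.

**Step 4: the target is reached.** The step size takes finitely many values. If its last value is $\bar\eta<\eta$, then the limit $\theta^*$ has $\bar\eta\lambda\ge2+\rho$. We show that this happens only for a null set of initializations.

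Let $G=\mathrm{id}-\bar\eta\nabla\mathcal L$. The symmetric matrix $DG(\theta^*)$ splits the space as $E_u\oplus E_c$ with $E_u\neq\{0\}$. For some $\tau>0$, its eigenvalues have modulus at least $1+4\tau$ on $E_u$ and at most $1$ on $E_c$. Take a closed ball $U$ about $\theta^*$ on which $\|DG-DG(\theta^*)\|\le\tau$. If two points of $U$ differ by $\Delta$ with $\|\Delta_u\|\ge\|\Delta_c\|$, then their images differ by $\Delta'$ with
$$\|\Delta'_u\|\ge(1+2\tau)\|\Delta_u\|\ge\|\Delta'_c\| .$$
Hence the closed set of points whose orbits stay in $U$ meets each translate of $E_u$ at most once, and so it is null. The interiors of countably many such balls cover all solutions with $\bar\eta\lambda>2$.

It remains to check that every GD map pulls null sets back to null sets. Such a map is polynomial. On the axis $\theta=(x,0,\dots,0)$, its Jacobian is diagonal, and each diagonal entry is a nonconstant polynomial in $x$ because $\hat a_i^\top a_1\ne0$. The map is therefore a local diffeomorphism outside a null set, which suffices. There are countably many finite sequences of step sizes, so the exceptional initializations form a null set. ∎

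### B.2. Proof of the theorem

Let $w^\circ$ be the minimal parameterization of $\beta^\omega$. Independently of $\alpha$, fix $\epsilon$ and $\eta'<\eta$ so that $m>0$ and $\epsilon+\eta'bR^2\le\delta_0/2$. Define $\Lambda$ and $\delta$ with $\eta'$ in place of $\eta$, so that $\delta\le\delta_0$ for large $\alpha$. Apply Proposition B.1 with $\eta_0<\eta'/2$ and $\rho\le1$.

Let $T_0$ be the first time at which $\eta_{T_0}\ge\eta'/2$. The run is $(\epsilon,\eta')$-gentle up to $T_0$, and $\|r_{T_0}\|\le\rho$. By Theorem 4.2, for large $\alpha$ and small $\rho$, the predictor $\beta_{T_0}$ is so close to $\beta^\omega$ that $w_{T_0}\ge w^\circ/2$ entrywise. Thus $D(w^\circ\|w_{T_0})\le M_{T_0}\le2v/\eta'$, and (17) gives
$$q_\infty-q_{T_0}\le\frac{8\eta v}{m\eta'} .$$
This bound does not depend on $\alpha$, so it is at most $\delta v\Lambda$ for large $\alpha$. Therefore (14) holds, with $C+1$ in place of $C$, at every $T\ge T_0$. At these times we also have $M_T\le2v/\eta'$, by (12).

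By Remark A.1, (6) holds with $\eta'$ for every $T\ge T_0$. Letting $T\to\infty$ gives $\|\beta_\infty-\beta^\omega\|_1\le C\alpha^{-\Gamma/2}$. ∎

## C. Proof of Theorem 5.1

Throughout, $\log^{10}d\le N\le d^{1-c}$, and "w.h.p." means with probability tending to one. The weights do not change when $A$ is rescaled. We may therefore take
$$a_j=He+g_j,\qquad H=\sqrt N|\mu|/\sigma,\qquad g_j\sim\mathcal N(0,I_N).$$
Put $B=2\sqrt{\log d}$. W.h.p., $a_i^\top a_j\ge H^2-O(B\sqrt N)>0$ for all $i\ne j$, so Lemma 4.3 applies.

Let $n=p/\|p\|$, and let $\psi=1/\|p\|=\max_{\|n'\|=1}\min_ja_j^\top n'$ be the margin. Define
$$\kappa=He^\top n-\psi=\max_j(-g_j^\top n),\qquad t_j=\kappa+g_j^\top n\ge0,\qquad J=\{j:t_j=0\}.$$
We set $J=\emptyset$ if (7) is infeasible. After multiplication by $\psi/2$, the weights are $\omega_j=t_j+t_j^2/(2\psi)$. We use this normalization below.

**Conditioning.** For a fixed set $I$, let $p_I$ solve (7) with only the constraints in $I$. The event $J=I$ says that all these constraints are active at $p_I$, and that $a_j^\top p_I>1$ for every $j\notin I$. So, given $(J,A_J)$, the other features are independent. Each $t_j$ is $\mathcal N(\kappa,1)$ conditioned to be positive. It is independent of the component of $g_j$ orthogonal to $n$, which is standard Gaussian. Note that $n\in\operatorname{span}A_J$.

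### C.1. The margin

**Lemma C.1.** *W.h.p., $c'\sqrt N/\log d\le de^{-\kappa^2/2}\le C\sqrt N\log^2d$ for constants $c',C>0$. Moreover, $\mathbb E|J|=o(N)$.*

*Proof.* Write $g_j=-f_je+g_j^\perp$ with $g_j^\perp\perp e$. Let $\bar\Phi$ be the standard normal tail. For $\log^2d\le m\le d^{0.9}$, define $x_m$ by $d\,\bar\Phi(x_m)=m$, and let $I_m=\{j:f_j\ge x_m\}$. Then $x_m\le B$ and $de^{-x_m^2/2}\asymp Bm$.

Each event used below has probability $1-O(1/d)$. In particular, $\max_j|f_j|\le B$ and $m/2\le|I_m|\le2m$.

*Lower bound on $\kappa$.* Testing $n'=e$ gives $\psi\ge H-B$. Also $\kappa\ge-\|d^{-1}\sum_jg_j\|\ge-B$. The angle $\varphi$ between $n$ and $e$ thus satisfies $H\cos\varphi=\psi+\kappa\ge H-2B$, and so $\sin^2\varphi\le4B/H$.

Take $m=B^3\sqrt N$. The average of $g_j^\perp$ over $I_m$ has norm at most $3\sqrt{N/m}$. Averaging $\kappa\ge-g_j^\top n$ over $I_m$ gives
$$\kappa\ge x_m\cos\varphi-3\sqrt{N/m}\,\sin\varphi\ge x_m-O(1/B).$$
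Hence $de^{-\kappa^2/2}\le CB^4\sqrt N$.

*Upper bound on $\kappa$.* Now take $m=\sqrt N/B^3$. Let $u\perp e$ be the least-norm solution of $g_j^\top u=B$ for $j\in I_m$. The matrix $(g_j^\perp)_{j\in I_m}$ has least singular value at least $\sqrt N/2$, so $\|u\|^2\le8/(B\sqrt N)$. The remaining $g_j^\perp$ are independent of $u$, so they satisfy $|g_j^\top u|\le B\|u\|$. Thus $a_j^\top(e+u)\ge H-x_m-B\|u\|$ for all $j$. Testing the direction of $e+u$ gives
$$\kappa\le H-\psi\le x_m+B\|u\|+H\|u\|^2/2=x_m+O(1/B).$$
Hence $de^{-\kappa^2/2}\ge c'\sqrt N/B^2$.

*Size of $J$.* We use the usual leave-one-out count of support vectors. Let $p^{(j)}$ and $\kappa^{(j)}$ be computed without feature $j$. If $j\in J$, then $a_j^\top p^{(j)}\le1$, and this event has conditional probability $\bar\Phi(\kappa^{(j)})$. The lower bound above, applied to $d-1$ features, gives $\mathbb E|J|=O(B^4\sqrt N)=o(N)$. ∎

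It follows that, w.h.p.,
$$\kappa^2=\log(d^2/N)+O(\log\log d). \tag{19}$$
Also $\max_jt_j\le2B=o(\psi)$ w.h.p., so $t_j\le\omega_j\le(1+o(1))t_j$ uniformly in $j$. Let $S$ be the support of $\beta^\star$.

### C.2. Recovery

Project the equations $A\beta=y$ onto the orthogonal complement of $\operatorname{span}(A_J,e)$. Its dimension is $N'=(1-o(1))N$ w.h.p. Given $J$, $A_J$ and the weights, the projected features outside $J$ are independent standard Gaussians. Since $A_J$ is injective, it suffices to show that $\beta^\star_{J^c}$ uniquely minimizes $\|\cdot\|_\omega$ under the projected equations.

We use Corollary 3.3 and Proposition 3.6 of Chandrasekaran et al. (2012). Let $f$ be a norm, let $\tau\ge0$, and let $\Delta=\mathbb E\operatorname{dist}^2(h,\tau\partial f(x))$ with $h$ standard Gaussian. If $N'-1\ge\Delta$, then $x$ uniquely minimizes $f$ given $N'$ Gaussian measurements of $x$, with probability at least $1-\exp(-\frac12(\sqrt{N'-1}-\sqrt\Delta)^2)$.

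A standard normal $h$ satisfies $\mathbb E(|h|-x)_+^2\le e^{-x^2/2}$ for $x\ge0$. In our case, therefore,
$$\Delta\le k+\tau^2\sum_{j\in S\setminus J}\omega_j^2+\sum_{j\notin J}e^{-\tau^2t_j^2/2}.$$
Conditionally on $(J,A_J)$, we have $\mathbb E|t_j^2-\kappa^2|=O(\kappa)$. So the first sum is at most $(1+o(1))k\kappa^2$ w.h.p. A Gaussian integral gives
$$\mathbb E\,e^{-\tau^2t_j^2/2}\le2\exp\Big(-\frac{\kappa^2}2+\frac{\kappa^2}{2(1+\tau^2)}\Big).$$
Fix a small $\vartheta>0$, and choose $\tau$ so that $\kappa^2/(1+\tau^2)=(1-\vartheta)\log N$. By Lemma C.1, the second sum has conditional mean at most $CN^{1-\vartheta/2}\log^2d$. This is $o(N)$ when $\log N/\log\log d\to\infty$.

By (19) and $N\le d^{1-c}$, we have $\tau^2\kappa^2=(1+O(\vartheta))N/k^\star$. Also $k^\star=o(N)$. If $k\le(1-\gamma)k^\star$ and $\vartheta$ is small, then $\Delta\le(1-\gamma/2)N$ w.h.p. This proves part 1.

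For the last sentence of the theorem, take $\vartheta=1/2$. The second sum is $o(N)$ w.h.p. because $N\ge\log^{10}d$. The other terms are $O(k\log^2d/\log N)=o(N)$.

### C.3. Failure

By symmetry, $\mathbb E|S\cap J|=k\,\mathbb E|J|/d=o(k)$. So w.h.p. $S\setminus J$ has at least $k_1=\lceil(1+\gamma/2)k^\star\rceil$ elements. Let $S_1$ consist of the first $k_1$ of them. Let $s$ equal $\operatorname{sign}\beta^\star$ on $S_1$ and zero elsewhere. Then $\|s\|_\omega=(1+o(1))k_1\kappa$ w.h.p.

It suffices to find $s'$ with $As'=As$ and $\|s'\|_\omega<\|s\|_\omega$. Indeed, for small $x>0$ the interpolator $\beta^\star+x(s'-s)$ then has smaller weighted norm than $\beta^\star$.

The features in $J$ have zero weight, so we may work after applying the projection $\Pi$ onto $(\operatorname{span}A_J)^\perp$. Put $\bar a=H\Pi e$, $\Sigma=\sum_js_j$ and $Y=\sum_js_j\Pi g_j$. Then $\Pi As=\Sigma\bar a+Y$, and $\|Y\|\le(1+o(1))\sqrt{Nk_1}$ w.h.p. We condition on the features in $S_1$ as well.

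For a small $\vartheta>0$, set
$$t_0=(1+\vartheta)\frac{\log N}\kappa,\qquad h_0^2=t_0(\kappa-t_0).$$
By (19), $t_0/\kappa$ is bounded away from $1$. Also $h_0^2+(\kappa-t_0)^2=\kappa^2-(1+\vartheta)\log N$. With $\hat Y=Y/\|Y\|$, define
$$I_\pm=\{j\notin J\cup S_1:\ t_j\le t_0,\ \pm\hat Y^\top g_j\ge h_0\}.$$
Integrate the density of $(t_j,\hat Y^\top g_j)$ over a square of side $1/\kappa$. This shows that each eligible $j$ belongs to $I_\pm$ with probability at least a constant times $\kappa^{-2}e^{-\kappa^2/2}N^{(1+\vartheta)/2}$. By Lemma C.1, the binomial variables $|I_\pm|$ have means of order at least $N^{1+\vartheta/2}/\log^2d$. Hence $|I_\pm|\ge3N$ w.h.p.

The components of $\Pi g_j$ orthogonal to $\hat Y$ remain independent standard Gaussians, in dimension less than $N$. By Wendel (1962), the convex hull of $m$ such vectors in dimension $q$ misses the origin with probability $\Pr[\mathrm{Bin}(m-1,\frac12)<q]$. Apply this to $I_+$ and to $I_-$. W.h.p., the convex hull of $\{\Pi g_j:j\in I_+\cup I_-\}$ then contains the segment $[-h_0\hat Y,h_0\hat Y]$.

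Let $L=\max\{k_1,\|Y\|/h_0\}$, so that $L\ge|\Sigma|$. Both vectors $\bar a\pm Y/L$ are convex combinations of projected features with $t_j\le t_0$, and
$$\Sigma\bar a+Y=\frac{L+\Sigma}2\Big(\bar a+\frac YL\Big)-\frac{L-\Sigma}2\Big(\bar a-\frac YL\Big).$$
This gives $s'$ with $As'=As$ and $\|s'\|_\omega\le(1+o(1))Lt_0$.

If $L=k_1$, this is less than $\|s\|_\omega$, because $t_0/\kappa$ is bounded away from $1$. Otherwise,
$$\Big(\frac{Lt_0}{k_1\kappa}\Big)^2\le(1+o(1))\frac N{k_1}\cdot\frac{(1+\vartheta)\log N}{\kappa^2\big(\kappa^2-(1+\vartheta)\log N\big)}=(1+O(\vartheta))\frac{k^\star}{k_1},$$
which stays below a constant less than $1$ when $\vartheta$ is small. This proves part 2. ∎

## D. Proof of Theorem 6.1 and Corollary 6.2

**Proof of Theorem 6.1.** The matrix $ee^\top$ is feasible for (2). Every feasible $P$ satisfies $\operatorname{tr}P\ge e^\top Pe\ge1$, with equality throughout only for $P=ee^\top$. This gives $v$, $P^\star$ and $\omega$.

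Now let $P$ be the matrix of Lemma 4.1, and put $\delta'=C\delta R^2\le1$. Then $\operatorname{tr}P\le1+\delta'$ and $e^\top Pe\ge1-\delta'$. The block of $P$ on $e^\perp$ thus has trace at most $2\delta'$. Since $P\succeq0$, its off-diagonal block has norm at most $2\sqrt{\delta'}$. Hence $|a_j^\top(P-P^\star)a_j|\le CR^3\sqrt\delta$, and (16) holds once $\delta\le c\,\Gamma^2/R^6$. ∎

**Proof of Corollary 6.2.** Give the intercept the index $0$. Since $N\ge C\log d$, Gaussian concentration shows that w.h.p. the features are positively correlated and, for all $j\ge1$,
$$R^2\le2(\mu^2+\sigma^2),\qquad1\le\hat{\mathbb E}x_j\le2\mu,\qquad0.9\le\frac{\omega_j}{\mu^2-1}\le1.1 .$$
Let $(\Delta_0,\Delta)\in\ker A$. Taking the inner product with $e$ gives $|\Delta_0|\le2\mu\|\Delta\|_1$. Projecting out $e$ shows that $\Delta$ lies in the kernel of a centered $(N-1)\times d$ Gaussian matrix. For $N\ge Ck\log d$, w.h.p. every vector in that kernel satisfies $\|\Delta_S\|_1\le\frac13\|\Delta_{S^c}\|_1$ (Foucart & Rauhut, 2013, Theorem 9.29). Therefore
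$$\|\beta^\star+(\Delta_0,\Delta)\|_\omega-\|\beta^\star\|_\omega\ge(\mu^2-1)\big(0.9\cdot\tfrac34-1.1\cdot\tfrac14\big)\|\Delta\|_1=0.4(\mu^2-1)\|\Delta\|_1 .$$
So $\mathcal B=\{\beta^\star\}$, and we may take $\Gamma=\min\{1,\,0.4(\mu^2-1)/(1+2\mu)\}$.

By Theorem 6.1, $\delta_0$ is bounded below in terms of $(\mu,\sigma)$. Since $b\le\|\beta^\star\|_1$, the hypotheses give $\delta\le\delta_0$. We now apply (6) with $r_T\to0$. Its prefactor $4\|\omega\|_1/\Gamma=O(d)$ is at most $(\eta\alpha^2)^{\Gamma/8}$ when $C$ is large, which gives the stated bound. The last claim follows from Proposition B.1, because $\eta\lambda[\beta^\star]\le4\eta R^2\|\beta^\star\|_1<2$. ∎
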